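\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\tb}{\textbf}
\newcommand{\mc}{\mathcal}
\newcommand{\vs}{\vskip 3mm}
\newcommand{\noin}{\noindent}
\newcommand{\pend}{\hfill$\blacksquare$}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{\LARGE Limits of regression by trimmed residuals:\\ maximum bias and uniqueness for arbitrary residual criteria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Most high-breakdown regression estimators minimize a function of the distribution of the residuals. Their classical bias theory requires this function to be monotone in the absolute residuals. The depth trimmed objective of Zuo and Zuo is not monotone. This article studies what can be achieved when the function is arbitrary.
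\vs
We construct an $\ep$-contamination of the normal model under which all slopes in an interval of length of order $\sqrt\ep$ have exactly the same residual distribution. At this one law, every residual criterion has bias at least $c\sqrt\ep$, and none has a unique minimizer. At a second law, the sample minimizers of all continuous scale criteria are inconsistent. Dropping monotonicity nevertheless helps. At the normal model without intercept, for every $0<\ep<1/2$, an explicit residual criterion has smaller maximum bias than the minimax estimator of Yohai and Zamar.
\vs
We then allow a lower semicontinuous criterion to use the leverage of each point as well, in the normal model without intercept and with $k\ge3$ regressors of known scatter. For $\ep\le1/4$ the minimax bias has order $\min\{\sqrt\ep,\sqrt k\,\ep\}$. If the minimizers must form a nonempty convex set (for example a single point) at every law in a broad class with finite moments, a weighted $L_1$ estimator is exactly minimax. The best breakdown point is then asymptotic to $\sqrt{2/(\pi k)}$, and it is zero if leverage is not used.

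\bigskip
\noin{\bf Running title:} limits of residual criteria.
\end{abstract}

\section{Introduction}

Consider the linear model
\begin{equation}
y=w'\beta_0+e, \label{model}
\end{equation}
where $x\in\R^k$ is a random vector of regressors, and $w=(1,x')'$ or $w=x$ according as an intercept is fitted or not. A candidate $\beta$ has residual $r(\beta)=y-w'\beta$. The least squares (LS) estimator minimizes the mean of the squared residuals, and one outlier can carry it arbitrarily far.
\vs
The usual remedy is to minimize another summary of the residuals. This gives the least median of squares (LMS) and least trimmed squares (LTS) estimators (Rousseeuw (1984)), S-estimators (Rousseeuw and Yohai (1984)), MM-estimators (Yohai (1987)) and $\tau$-estimators (Yohai and Zamar (1988)). All of them prefer smaller absolute residuals to larger ones. For estimators of this monotone kind, the minimax bias problem was solved by Martin, Yohai and Zamar (1989) (MYZ89) and Yohai and Zamar (1993) (YZ93). A least quantile estimator is optimal, and its bias under a fraction $\ep$ of outliers has order $\sqrt\ep$ at the normal model. Estimators that inspect all projections of the regressors reach the order $\ep$ (Maronna and Yohai (1993), Gao (2020)).
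\vs
Zuo and Zuo (2023) (ZZ23) left the monotone class. Their least sum of squares of trimmed residuals (LST) estimator discards the residuals that are far from the median residual. A small residual may thus be trimmed while a larger one is kept, and moving a residual outwards may lower the objective. Their aim was an estimator that resists outliers better than LTS and still behaves like LS, with a unique population value to which it converges.
\vs
This raises two questions about all conceivable schemes for trimming, winsorizing or weighting residuals. Can such a scheme have smaller bias than the monotone optimum? Can it be robust and also determine the fit uniquely? The following example shows the obstacle.
\vs
\noin\tb{Example 1.1}~ Let $C_1,C_2$ be independent standard Cauchy variables, $x=(C_1-C_2)/2$ and $y=(C_1+C_2)/2$. For $|b|\le1$ the residual $y-bx$ is a convex combination of $C_1$ and $C_2$, so it is standard Cauchy. No function of the residual distribution can distinguish these slopes. \pend
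\vs
The law in the example is far from normal. Our main construction (Theorem 3.1) produces the same effect when a fraction $1-\ep$ of the data follows the normal model exactly, on an interval of slopes of length of order $\sqrt\ep$. On that interval the contamination can even make the residual law a rescaling of one fixed law, by a smooth factor near one that is prescribed in advance.
\vs
Table 1 summarizes the consequences for bias, together with our results for criteria that also use the leverage $\|x\|$. The answer to the first question is yes (Theorem 4.1), but the order $\sqrt\ep$ cannot be improved. Leverage does not improve it either, once $k\ge1/\ep$. The answer to the second question is no. With leverage, a unique fit is compatible with a breakdown point of order $k^{-1/2}$ at most.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\hline
criterion uses & no uniqueness required & uniqueness condition (U)\\
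\hline
residuals & $\asymp\sqrt\ep$ ~(Theorem 3.2) & $\infty$ ~(Theorem 5.2)\\[.5ex]
residuals and $\|x\|$ & $\asymp\min\{\sqrt\ep,\sqrt k\,\ep\}$ ~(Theorem 5.1) & $\kappa^{-1}(\ep/(1-\ep))$ ~(Theorem 5.2)\\
\hline
\end{tabular}
\caption{Minimax bias at the normal model without intercept, for $k\ge3$ and $0<\ep\le1/4$. The upper left entry holds for all criteria. The other three are for lower semicontinuous criteria and laws in the class $\mc P$ of Section 5, where (U) and $\kappa$ are also defined.}
\end{table}

Section 2 defines residual criteria and recalls the monotone optimum. Section 3 gives the main construction and its consequences for bias, uniqueness and consistency. Section 4 improves on the monotone optimum. Section 5 treats criteria that use leverage. Section 6 discusses earlier work and open problems. The longer proofs are in the Appendix.

\section{Residual criteria}

\subsection{Definition and examples}

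For a law $P$ of $(x,y)$, let $F_\beta(P)$ be the law of $r(\beta)$. Write $\mc L(R)$ for the law of a random variable $R$.
\vs
\noin\tb{Definition 2.1}~ A \emph{residual criterion} is any map $J$ from probability laws on $\R$ to $(-\infty,\infty]$. Its set of fits at $P$ is
\[
T_J(P)=\arg\min_\beta J(F_\beta(P)).
\]

The sample version is obtained at the empirical law $P_n$. If $m$ and $\sigma$ are the median and the median absolute deviation of $F$, the LST criterion with constant $\alpha\ge1$ is
\begin{equation}
Q(F)=\int r^2\,\ind(|r-m|\le\alpha\sigma)\,dF(r). \label{lst}
\end{equation}
Its winsorized and weighted versions are residual criteria. So are the objectives of LS, $L_1$, LMS, LTS, S- and $\tau$-estimators.
\vs
The set $T_J$ is regression equivariant, so we take $\beta_0=0$ and write $P_0$ for the law of $(x,y)$ under (\ref{model}). The \emph{normal model} has independent $x\sim N(0,I_k)$ and $e\sim N(0,1)$. We write $\Phi$ and $\phi$ for the standard normal distribution function and density. The law $N(0,s^2)$ is denoted by $\Phi_s$, and its density by $\phi_s$.

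\subsection{Maximum bias and the monotone optimum}

Throughout, $0<\ep<1/2$ and
\[
\mc N_\ep=\{(1-\ep)P_0+\ep G:\ G\text{ a probability law}\}.
\]
A minimizer need not exist, so we define the bias and the maximum bias by
\begin{equation}
b_J(P)=\inf_{\beta^*}\ \sup\big\{\|\beta\|:\ J(F_\beta(P))\le J(F_{\beta^*}(P))\big\},\qquad
B_J(\ep)=\sup_{P\in\mc N_\ep}b_J(P). \label{bias}
\end{equation}
When $T_J(P)$ is nonempty, $b_J(P)$ is the usual $\sup\{\|\beta\|:\beta\in T_J(P)\}$. The breakdown point is the infimum of those $\ep$ for which $B_J(\ep)=\infty$.
\vs
Consider the normal model without intercept. There $F_\beta(P_0)=\Phi_{s(\beta)}$ with $s(\beta)=(1+\|\beta\|^2)^{1/2}$. Define $\rho=\rho(\ep)>1$ and $B_{\rm mon}(\ep)$ by
\begin{equation}
(1-\ep)\int\max\{\phi_1,\phi_\rho\}=1,\qquad B_{\rm mon}(\ep)=\sqrt{\rho^2-1}. \label{rho}
\end{equation}
Let $\ep<h<1-\ep$. Under any $P\in\mc N_\ep$, the lower $h$-quantile of $|r(\beta)|$ lies between $s(\beta)q_-$ and $s(\beta)q_+$, where
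\[
2\Phi(q_-)-1=\frac{h-\ep}{1-\ep},\qquad 2\Phi(q_+)-1=\frac h{1-\ep}.
\]
The ratio $q_+/q_-$ is smallest when $q_+$ is the positive crossing point of $\phi_1$ and $\phi_\rho$, and it then equals $\rho$. The corresponding least quantile criterion therefore has maximum bias at most $B_{\rm mon}(\ep)$.
\vs
MYZ89 and YZ93 show that this value is attained and is minimax among \emph{residual admissible} estimators. Roughly, these are the estimators that never choose a fit whose absolute residuals are stochastically larger than those of another fit. We use this result only for comparison. Note that $B_{\rm mon}(\ep)\sim\sqrt{\ep/\phi(1)}\approx2.03\sqrt\ep$ as $\ep\to0$.

\section{What residuals cannot reveal}

\subsection{Contamination with a prescribed objective function}

In this section the intercept is optional, and normality is not needed. We assume:
\vs
\noin\tb{(A1)} The variables $x_1$, $(x_2,\dots,x_k)$ and $e$ are independent, $x_1$ is symmetric about zero, $E|x_1|^3<\infty$ and $E\|x\|<\infty$.
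\vs
\noin\tb{(A2)} The error has a symmetric density. Its characteristic function $\varphi_e$ is $C^4$ away from zero, and for some $C$,
\[
|\xi^j\varphi_e^{(j)}(\xi)|\le C|\xi|^{1/2}(1+|\xi|)^{-7},\qquad j=1,\dots,4.
\]
Normal, logistic and Cauchy errors satisfy (A2). Write $\beta=(b,\gamma)$, where $b$ is the coefficient of $x_1$ and $\gamma$ collects the other coefficients. Let $R$ have characteristic function
\[
f(\xi)=(1-\ep)\varphi_e(\xi)+\ep\exp(-|\xi|^{1/2}).
\]
Its law is a mixture of the error law and a symmetric stable law, so it has an everywhere positive density.
\vs
\noin\tb{Theorem 3.1}~ Assume (A1) and (A2). There is $c>0$, depending only on the laws of $x_1$ and $e$, with the following property. Put $d=c\sqrt\ep$. Let $h\in C^3[-2,2]$ satisfy $|h^{(j)}|\le1$ for $0\le j\le3$. Then there is a law $P^h\in\mc N_\ep$ under which
\begin{equation}
\mc L(y-bx_1)=\mc L\big(\{1+d^2h(b/d)\}R\big)\qquad\text{for all }|b|\le d, \label{landscape}
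\end{equation}
and $(x_2,\dots,x_k)$ has its model law and is independent of $(x_1,y)$. If $h$ is even, $P^h$ is invariant under each of the maps $x_1\mapsto-x_1$ and $y\mapsto-y$.
\vs
\noin\tb{Proof}: See the Appendix. \pend
\vs
Two cases will be used. Let $P^\flat$ be the law for $h=0$, and $P^\cap$ the law for $h(t)=-t^2/4$.

\subsection{Maximum bias and uniqueness}

\noin\tb{Theorem 3.2}~ Assume (A1) and (A2), and let $d=c\sqrt\ep$ be as in Theorem 3.1.
\vs
\tb{(i)} For every residual criterion $J$, $B_J(\ep)\ge b_J(P^\flat)\ge d$.
\vs
\tb{(ii)} For every residual criterion $J$, the set $T_J(P^\flat)$ is empty or contains two points at distance at least $2d$.
\vs
\tb{(iii)} Let $\psi$ be odd, bounded, measurable and compactly supported. Then every $\beta=(b,0)$ with $|b|<d$ solves
\[
E_{P^\flat}\{\psi(r(\beta))\,w\}=0.
\]

\noin\tb{Proof}: By Theorem 3.1, for each $\gamma$ the law $F_{(b,\gamma)}(P^\flat)$ is even in $b$ and constant on $|b|\le d$. Hence any $(b,\gamma)$ has the same residual law as the two points $(\pm\max\{|b|,d\},\gamma)$. This proves (i) and (ii). For (iii), see the Appendix. \pend
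\vs
\noin\tb{Remarks 3.1}
\vs
\tb{(I)} The law $P^\flat$ does not depend on $J$. The criterion may therefore be chosen with full knowledge of the distribution of the data. Preliminary scales, as in MM-estimation, and adaptively chosen trimming constants or loss functions are all covered.
\vs
\tb{(II)} Part (iii) applies to $\psi(r)=r\ind(|r|\le\alpha\sigma)$, which gives the population estimating equation of LST in ZZ23. Solving that equation in place of minimizing does not restore uniqueness.
\vs
\tb{(III)} By Section 2.2, the order $\sqrt\ep$ in (i) and (ii) is sharp at the normal model without intercept, for $\ep\le1/4$.
\vs
\tb{(IV)} The contamination is heavy tailed, and the LS and $L_1$ objectives are infinite under it. Theorem 3.3 (ii) and Section 5 use light-tailed contamination. \pend

\subsection{Consistency}

For samples we need two conditions on $J$. Both are imposed only at laws $\mc L(Z)$ that have an everywhere positive density.
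\vs
\noin\tb{(A3)} $J$ is finite at $\mc L(Z)$, and continuous there with respect to weak convergence.
\vs
\noin\tb{(A4)} $J(\mc L(\tau Z))<J(\mc L(Z))$ for $0<\tau<1$.
\vs
At such a law the median and the median absolute deviation are unique and weakly continuous, and the ends of the trimming interval carry no mass. So the LST criterion (\ref{lst}) satisfies (A3). It satisfies (A4) because it is positive there and homogeneous of degree two. LMS, LTS, and S- and $\tau$-scales with the usual bounded continuous losses also satisfy both conditions.
\vs
Call $\widehat\beta_n$ an \emph{approximate minimizer} if
\[
J(F_{\widehat\beta_n}(P_n))\le J(F_\beta(P_n))+o_p(1)\qquad\text{for each fixed }\beta .
\]

\noin\tb{Theorem 3.3}~ Assume (A1)--(A4). Let $\widehat\beta_n$ be an approximate minimizer based on $n$ independent observations from the law named below.
\vs
\tb{(i)} Under $P^\cap$, $\Pr(\widehat\beta_n\in K)\to0$ for every compact $K\subset\{(b,\gamma):|b|<d\}$. If $\widehat\beta_n$ is equivariant under a sign change of $x_1$, it does not converge in probability to any constant.
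\vs
\tb{(ii)} For each $0<d'<d$ there is $P'\in\mc N_\ep$, depending on $J$, under which $\Pr(\|\widehat\beta_n\|\le d')\to0$. This law has the symmetries of $P^\cap$, and its contamination is bounded in $(x_1,y)$.
\vs
\noin\tb{Proof}: The law $F_\beta(P)$ is jointly weakly continuous in $(\beta,P)$. For $|b|\le d$, $F_\beta(P^\cap)$ has a positive density. By (A3), the map $(\beta,P)\mapsto J(F_\beta(P))$ is continuous at each such $(\beta,P^\cap)$.

Let $(b,\gamma)$ minimize $J(F_\beta(P^\cap))$ over $K$. Put
\[
\tau=\frac{1-d^2/4}{1-b^2/4}<1,\qquad \beta^*=(d,\tau\gamma).
\]
By (\ref{landscape}) and independence, $r(\beta^*)$ has the law of $\tau\,r(b,\gamma)$. By (A4), $\beta^*$ is strictly better than every point of $K$. Since $K$ is compact, there are $\eta>0$ and a weakly open set $\mc U\ni P^\cap$ such that
\[
\inf_{\beta\in K}J(F_\beta(P))\ge J(F_{\beta^*}(P))+\eta\qquad\text{for all }P\in\mc U.
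\]
When sampling from any law in $\mc U$, $P_n$ lies in $\mc U$ for all large $n$, almost surely. Hence $\Pr(\widehat\beta_n\in K)\to0$.

Under $P^\cap$, a constant limit of a sign equivariant estimator would have $b=0$ by symmetry. A small closed ball $K$ around this limit gives a contradiction. This proves (i).

For (ii), take $K=\{\|\beta\|\le d'\}$. Condition the contamination in $P^\cap$ on $x_1^2+y^2\le A^2$. For large $A$ the resulting law lies in $\mc U$. \pend
\vs
\noin\tb{Remarks 3.2}
\vs
\tb{(I)} At the normal model, the law $P'$ has all moments and satisfies $E(y\mid x)=0$. So LS is root-$n$ consistent at $P'$, while the robust estimator is inconsistent.
\vs
\tb{(II)} Under $P^\cap$ the LST objective at $(b,0)$ is $(1-b^2/4)^2Q(\mc L(R))$ for $|b|\le d$. This has a strict local maximum at the true slope. The convexity asserted in Lemma 3.2 of ZZ23 (arXiv numbering) therefore fails in general. By Theorem 3.2 (ii), no change of the trimming scheme gives uniqueness throughout $\mc N_\ep$. \pend

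\section{A residual criterion below the monotone optimum}

One might expect that the bound $B_{\rm mon}(\ep)$ itself holds for all residual criteria. It does not. Fix $\ep$ and a tolerance $\delta>0$. For a law $F$ on $\R$, let
\[
S(F)=\big\{s>0:\ F(I)\ge(1-\ep)\Phi_s(I)-\delta\ \text{ for all closed intervals }I\big\},
\]
where half-lines count as intervals. Up to the tolerance, these are the scales of the normal laws that can be left after a fraction $\ep$ of the residuals is trimmed, from anywhere. Define
\begin{equation}
J_\delta(F)=\inf S(F)\cdot\sup S(F), \label{newcrit}
\end{equation}
with $J_\delta(F)=\infty$ if $S(F)$ is empty. Like (\ref{lst}), this criterion is homogeneous of degree two. It is not monotone, since moving residuals far outwards can lower $\sup S(F)$.
\vs
Let $\mc N_{\ep,\delta}$ consist of the laws $(1-\ep)P'+\ep G$, where $G$ is arbitrary and
\[
\sup_{\beta,I}|F_\beta(P')(I)-\Phi_{s(\beta)}(I)|\le\delta .
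\]

\noin\tb{Theorem 4.1}~ Consider the normal model without intercept. For every $0<\ep<1/2$ there are $\delta>0$ and $B'<B_{\rm mon}(\ep)$, both independent of $k$, such that $b_{J_\delta}(P)\le B'$ for all $P\in\mc N_{\ep,\delta}$. In particular,
\[
B_{J_\delta}(\ep)<B_{\rm mon}(\ep).
\]

\noin\tb{Proof}: See the Appendix. \pend
\vs
\noin\tb{Remarks 4.1}
\vs
\tb{(I)} The monotone theory compares the true fit with one wrong fit. The gain comes from the fits between the two. To make the two fits tie, the outliers must move inwards along the segment joining them, and (\ref{newcrit}) detects that movement.
\vs
\tb{(II)} The theorem applies to samples. Take $\lceil(1-\ep)n\rceil$ independent model observations and add arbitrary points to reach size $n$. By the Vapnik--Chervonenkis inequality for slabs, $P_n\in\mc N_{\ep,\delta}$ with probability tending to one as $n/k\to\infty$.
\vs
\tb{(III)} The proof uses compactness and does not give the size of the gain. \pend

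\section{Criteria that also use leverage}

In practice, residuals are often combined with the Mahalanobis distances of the regressors, as in generalized M- (GM-) estimators. This section treats the normal model without intercept, with $k\ge2$. The scatter of $x$ is taken as known, so the distance is $\ell=\|x\|$.
\vs
Let $\mc P$ be the class of laws of $(x,y)$ such that all moments are finite, $x\ne0$ almost surely, $E(|y|/\ell)<\infty$ and $Exx'$ is nonsingular. For $P\in\mc P$, let $M_\beta(P)$ be the law of $(r(\beta),\ell)$.
\vs
\noin\tb{Definition 5.1}~ A \emph{residual--leverage criterion} is a map $J$ from probability laws on $\R\times(0,\infty)$ to $(-\infty,\infty]$ that is lower semicontinuous under weak convergence.
\vs
In this section $T_J$, $b_J$ and $B_J$ are defined as before, with $M_\beta$ in place of $F_\beta$ and $\mc N_\ep\cap\mc P$ in place of $\mc N_\ep$. The class contains the least quantile criteria. It also contains the weighted $L_1$ criterion
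\[
J_1(M)=\int\frac{|r|}\ell\,dM(r,\ell).
\]

\subsection{Maximum bias}

\noin\tb{Theorem 5.1}~ There are absolute constants $c,C>0$ such that, for $k\ge3$ and $0<\ep\le1/4$,
\[
c\min\{\sqrt\ep,\sqrt k\,\ep\}\ \le\ \inf_JB_J(\ep)\ \le\ C\min\{\sqrt\ep,\sqrt k\,\ep\},
\]
where the infimum is over all residual--leverage criteria. The upper bound holds for the better of $J_1$ and the least quantile criterion.
\vs
\noin\tb{Proof}: See the Appendix. \pend
\vs
The construction of Section 3 is not available here, because $x$ is bounded once $\ell$ is given. The proof instead builds a compact set of laws with the following property. Each member is the law of $(r,\ell)$ at a wrong fit, under a contamination for which all fits near the truth also give members of the set. The member that minimizes $J$ then yields the bias.

\subsection{Uniqueness and breakdown point}

We state uniqueness in a weak form that allows the ties of $L_1$ regression.
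\vs
\noin\tb{(U)} For every $P\in\mc P$, the set $T_J(P)$ is nonempty and convex.
\vs
This holds whenever the minimizer always exists and is unique. No convexity or smoothness of $J$ is assumed. Nevertheless, (U) forces all criteria to agree on a large family of laws.
\vs
\noin\tb{Lemma 5.1}~ Let a residual--leverage criterion $J$ satisfy (U), and let $P\in\mc P$. If $E(x\mid y,\ell)=0$, then $0\in T_J(P)$. If $J$ depends only on the law of the residual, the condition $E(x\mid y)=0$ suffices.
\vs
\noin\tb{Proof}: Fix $\beta\ne0$ and put $v=\beta/\|\beta\|$. Draw $(y,\ell)$ according to $P$. Given $(y,\ell)$, draw an independent sequence from the conditional law of $x$. Let $\bar x_m$ be the mean of its first $m$ terms, and $\tilde x_m$ the mean of the next $m$. Put
\[
M^{(m)}=\mc L(y-\beta'\bar x_m,\ \ell).
\]
Then $M^{(1)}=M_\beta(P)$. Since $E\|\bar x_m\|^2=E\ell^2/m$, the laws $M^{(m)}$ converge weakly to $M_0(P)$.

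Let $t=v'(\bar x_m-\tilde x_m)/2$, so that $|t|\le\ell$. Let $\omega$ be an independent uniform unit vector orthogonal to $v$. Define
\[
x^*=tv+\sqrt{\ell^2-t^2}\;\omega,\qquad y^*=y-\beta'\bar x_{2m}.
\]
The law $P^*$ of $(x^*,y^*)$ belongs to $\mc P$, because $\|x^*\|=\ell$, $|y^*|\le|y|+\|\beta\|\ell$ and $0<Et^2<E\ell^2$. Moreover,
\[
M_0(P^*)=M^{(2m)},\qquad M_\beta(P^*)=M^{(m)}.
\]
Exchanging the two blocks of $m$ terms and changing the sign of $\omega$ sends $(x^*,y^*)$ to $(-x^*,y^*)$. So $T_J(P^*)$ is symmetric about zero, and by (U) it contains zero. Thus $J(M^{(2m)})\le J(M^{(m)})$. Lower semicontinuity along $m=1,2,4,\dots$ gives $J(M_0(P))\le J(M_\beta(P))$.

For the second assertion, condition on $y$ alone, take $x^*=tv+\omega$, and keep only the residual marginals. \pend
\vs
For $b\ge0$ define
\[
\kappa(b)=E\left[\{2\Phi(b|x_1|)-1\}\frac{|x_1|}{\|x\|}\right],\qquad x\sim N(0,I_k).
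\]
This function increases continuously and strictly from $0$ to
\[
\kappa_\infty=\frac{\Gamma(k/2)}{\sqrt\pi\,\Gamma((k+1)/2)}.
\]
Put $\kappa^{-1}(u)=\infty$ for $u\ge\kappa_\infty$.
\vs
\noin\tb{Theorem 5.2}~ Let $k\ge2$ and $0<\ep<1/2$.
\vs
\tb{(i)} Among all residual--leverage criteria satisfying (U),
\[
\min_JB_J(\ep)=B_{J_1}(\ep)=\kappa^{-1}\Big(\frac\ep{1-\ep}\Big).
\]
The largest breakdown point in this class is $\ep_k^*=\kappa_\infty/(1+\kappa_\infty)$, and $\ep_k^*\sim\sqrt{2/(\pi k)}$ as $k\to\infty$.
\vs
\tb{(ii)} If such a criterion depends only on the law of the residual, then $B_J(\ep)=\infty$.
\vs
\noin\tb{Proof}: Let $u_1$ be the first coordinate vector. Fix $b>0$, and let $P_b$ be the normal model with parameter $bu_1$. Under $P_b$ put $g(y,\ell)=E(x_1/\ell\mid y,\ell)$. We have $\phi(y-bx_1)>\phi(y+bx_1)$ when $x_1y>0$, so $g$ has the sign of $y$. Hence
\[
E|g|=E\{\sgn(y)x_1/\ell\}=\kappa(b).
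\]
Define $G$ by drawing $(y,\ell)$ from its law under $P_b$ tilted by $|g|/\kappa(b)$, and setting $x=-\sgn(y)\,\ell u_1$. Let
\[
P=(1-\ep')P_b+\ep'G,\qquad\text{where }\frac{\ep'}{1-\ep'}=\kappa(b).
\]
Then $P\in\mc P$. The contributions of the two components to $E_P(x_1\mid y,\ell)$ are proportional to $(1-\ep')\ell g$ and $-\ep'\ell g/\kappa(b)$, and they cancel. The other coordinates have conditional mean zero by symmetry. By Lemma 5.1, $0\in T_J(P)$.

Replacing $y$ by $y-bx_1$ gives a law in $\mc N_{\ep'}\cap\mc P$ at which $-bu_1$ is a fit. So $B_J(\ep)\ge b$ whenever $\kappa(b)\le\ep/(1-\ep)$. This is the lower bound in (i).

For $P\in\mc P$, the function $\beta\mapsto J_1(M_\beta(P))$ is finite, convex and coercive. So $J_1$ satisfies (U). Along a ray $\beta=bv$ with $\|v\|=1$, its derivative under $P_0$ is $\kappa(b)$. Under any contaminating law it is $1$-Lipschitz in $b$. For $P\in\mc N_\ep\cap\mc P$ it is therefore strictly increasing where $(1-\ep)\kappa(b)>\ep$. This is the upper bound in (i).

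For (ii), use $g(y)=E(x_1\mid y)$ under $P_b$. Let $G$ draw $y$ from its law tilted by $|g|/E|g|$, and set $x=-A\sgn(y)u_1$. Then $E_P(x\mid y)=0$ when $\ep'/(1-\ep')=E|g|/A$. For any $b$, a large $A$ makes $\ep'\le\ep$. Lemma 5.1 again gives $B_J(\ep)\ge b$. \pend
\vs
\noin\tb{Remarks 5.1}
\vs
\tb{(I)} MYZ89 found the weighted $L_1$ estimator and its bias as the minimax solution among GM-estimators. The new part of (i) is the lower bound for every criterion satisfying (U). The values of $\ep_k^*$ are about $0.39$, $0.33$, $0.18$ and $0.10$ for $k=2$, $3$, $13$ and $50$.
\vs
\tb{(II)} Together, Theorems 5.1 and 5.2 give the cost of uniqueness. It is a constant factor in bias when $\ep$ is at most of order $1/k$. It is a factor of order $\sqrt{k\ep}$ when $1/k\ll\ep\ll1/\sqrt k$. It is infinite when $\ep\ge\ep_k^*$. \pend

\section{Final discussions}

\noin\tb{What the trimming scheme can change}~~ ZZ23 suggested that residuals need not be trimmed by size. Theorem 4.1 supports this suggestion: a rule that can trim residuals anywhere does better than every residual admissible estimator. That theorem concerns (\ref{newcrit}) and makes no claim about LST itself. The order $\sqrt\ep$ and the loss of uniqueness do not depend on the scheme. They arise because a fit is judged without regard to how its residuals are paired with the directions of the regressors.
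\vs
\noin\tb{The status of the art}~~ The closest lower bounds are those of MYZ89 and YZ93. They require monotonicity, or the form of an M- or GM-estimator. He and Simpson (1993) showed that the sensitivity of locally linear estimators grows with the dimension. Maronna, Bustos and Yohai (1979) showed that the breakdown point of GM-estimators decreases with it. Section 5 needs neither local linearity nor an estimating equation. For recent work on the bias of depth estimators, which lie outside our classes, see Adrover and Ruiz (2025).
\vs
Instability of particular estimators was documented by Hettmansperger and Sheather (1992) and Ellis (1998); see also Davies (1993). Asymptotic theory away from the model commonly assumes a unique minimizer, as in Fasano, Maronna, Sued and Yohai (2012). Theorem 3.2 shows that this assumption fails in every contamination neighbourhood of the normal model, for all residual criteria at one law. Klooster and Nielsen (2025) study inconsistency of M-estimators under contamination, and Zuo and Zuo (2025) give further numerical comparisons for LST.
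\vs
Several of our tools are classical. Laws whose projections agree up to scale were studied by Eaton (1981). A heavy-tailed law need not be determined by a restricted set of projections; see Gilbert (1955) and B\'elisle, Mass\'e and Ransford (1997). Theorem 3.1 adds a quantitative construction inside a contamination neighbourhood. The averaging of exchangeable blocks in Lemma 5.1 is familiar from the theory of the convex order. The set $S(F)$ follows the minimum distance idea of Donoho and Liu (1988).
\vs
\noin\tb{Open and future problems}~~ (i) At the normal model without intercept, the minimax bias of residual criteria is at least $c\sqrt\ep$ and strictly less than $B_{\rm mon}(\ep)$. Its exact value is not determined here. (ii) Section 5 takes the scatter of $x$ as known, and estimated distances are not covered. (iii) We do not know whether the exact value in Theorem 5.2 (i) persists if (U) is required only near the model.

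\section*{Appendix: main proofs}

The letter $C$ denotes constants that may change from line to line.
\vs
\noin\tb{Lemma A.1}~ Let $m$ be $C^3$ on $\R^2\setminus\{0\}$. Suppose that for all multi-indices $a$ with $|a|\le3$,
\begin{equation}
\|\omega\|^{|a|}\,|\partial^am(\omega)|\le A\|\omega\|^{1/2}(1+\|\omega\|)^{-3}. \label{symbol}
\end{equation}
Then its inverse Fourier transform $\nu$ satisfies $|\nu(z)|\le CA(1+\|z\|)^{-5/2}$, with $C$ absolute.
\vs
\noin\tb{Proof}: Use a smooth dyadic partition of unity to write $m=\sum_{j\in\mathbb Z}m_j$, with $m_j$ supported where $2^{j-1}\le\|\omega\|\le2^{j+1}$. Bound the transform $\nu_j$ of $m_j$ directly, and also after three integrations by parts. This gives
\[
|\nu_j(z)|\le CA\,2^{5j/2}(1+2^j)^{-3}\min\{1,(2^j\|z\|)^{-3}\}.
\]
The sum over $j$ is at most $CA$. Splitting it at $2^j=1/\|z\|$ shows that it is also at most $CA\|z\|^{-5/2}$. \pend
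\vs
\noin\tb{Proof of Theorem 3.1}
\vs
Take $c\le1$, so that $d^2\le1/2$. Put $X=dx_1$, $t=b/d$ and $s(t)=1+d^2h(t)$. Then $y-bx_1=y-tX$. For a law of $z=(X,y)$ we use the transform
\[
(\eta,\xi)\mapsto E\exp(i\xi y-i\eta X).
\]
On the line $\eta=t\xi$ it is the characteristic function of $y-tX$. Under the model it equals $\varphi_e(\xi)\varphi_x(d\eta)$, where $\varphi_x$ is the characteristic function of $x_1$.
\vs
\emph{Step 1: a heavy-tailed law with constant residual distribution.} Let $V>0$ have density $(2\sqrt\pi)^{-1}v^{-3/2}e^{-1/(4v)}$, so that $Ee^{-uV}=e^{-\sqrt u}$ for $u\ge0$. Multiply the pair of Example 1.1 by an independent copy of $V$. The resulting law has transform $\exp(-|\xi|^{1/2})$ on the cone $|\eta|\le|\xi|$. Its density is
\begin{equation}
g(z)=E\{V^{-2}g_0(z/V)\},\qquad g_0(X,y)=\frac2{\pi^2\{1+(y+X)^2\}\{1+(y-X)^2\}}. \label{carrier}
\end{equation}
On the unit disc $g_0\ge1/(2\pi^2)$. Restricting the expectation to $V\ge1+\|z\|$ gives
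\begin{equation}
g(z)\ge c_0(1+\|z\|)^{-5/2} \label{lower}
\end{equation}
for an absolute $c_0>0$.
\vs
\emph{Step 2: a small signed correction.} Fix an even smooth function $\chi$ that equals one on $[-1,1]$ and has support in $(-2,2)$. For $\omega=(\eta,\xi)$ with $|\eta|<2|\xi|$, put
\[
m(\omega)=\chi(\eta/\xi)\Big[f\big(s(\eta/\xi)\,\xi\big)-f(\xi)+(1-\ep)\varphi_e(\xi)\{1-\varphi_x(d\eta)\}\Big].
\]
Put $m=0$ elsewhere. We check (\ref{symbol}) with $A=Cd^2$, where $C$ depends only on the laws of $x_1$ and $e$.

On the support of $m$, $|\xi|$ and $\|\omega\|$ are comparable. The derivatives of order $j\le3$ of $\chi(\eta/\xi)$ and $h(\eta/\xi)$ are at most $C\|\omega\|^{-j}$. Let $f_1(u)=uf'(u)$. By (A2),
\[
|u^jf_1^{(j)}(u)|\le C|u|^{1/2}(1+|u|)^{-7},\qquad 0\le j\le3 .
\]
With $s_\tau=1+\tau d^2h(\eta/\xi)\in[1/2,3/2]$, we have
\[
f\big(s(\eta/\xi)\xi\big)-f(\xi)=d^2h(\eta/\xi)\int_0^1\frac{f_1(s_\tau\xi)}{s_\tau}\,d\tau .
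\]
The function $s_\tau\xi$ is homogeneous of degree one in $\omega$, with derivatives of order $j\le3$ at most $C\|\omega\|^{1-j}$. The chain and product rules give (\ref{symbol}) for this part of $m$.

For the remaining part, (A2) and $\varphi_e(\xi)\to0$ at infinity give $|\xi^j\varphi_e^{(j)}(\xi)|\le C(1+|\xi|)^{-6}$ for $0\le j\le3$. Since $Ex_1=0$ and $E|x_1|^3<\infty$,
\[
\|\omega\|^j\,\big|\partial_\eta^j\{1-\varphi_x(d\eta)\}\big|\le Cd^2\|\omega\|^2(1+\|\omega\|),\qquad0\le j\le3 .
\]
The product rule bounds the left side of (\ref{symbol}) for this part by $Cd^2\|\omega\|^2(1+\|\omega\|)^{-5}$. This completes the check.

By Lemma A.1, the inverse transform $\nu$ of $m$ satisfies $|\nu(z)|\le Cd^2(1+\|z\|)^{-5/2}$. It is real, because $m$ is real and $m(-\omega)=m(\omega)$. Both $m$ and $\nu$ are continuous and integrable. So $\nu$ has transform $m$, and $\int\nu=m(0)=0$.
\vs
\emph{Step 3: the contamination.} Choose $c$ with $Cc^2\le c_0$. By (\ref{lower}), $|\nu|\le\ep g$. Hence $g+\nu/\ep$ is a probability density. Give $(X,y)$ its model law with probability $1-\ep$, and this density with probability $\ep$. Draw $(x_2,\dots,x_k)$ independently from its model law. The resulting law $P^h$ lies in $\mc N_\ep$.

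For $|t|\le1$ and $\xi\ne0$, the characteristic function of $y-tX$ is
\[
(1-\ep)\varphi_e(\xi)\varphi_x(dt\xi)+\ep\exp(-|\xi|^{1/2})+m(t\xi,\xi)=f(s(t)\xi).
\]
This is (\ref{landscape}). If $h$ is even, $m$ is even in each argument. The same then holds for $\nu$, as it does for $g$ and the model law. \pend
\vs
\noin\tb{Proof of Theorem 3.2 (iii)}
\vs
Keep the notation above, with $h=0$. The contaminating density is at most $2g$. Fix $t_1<1$. On $|y|\le t_1|X|$, (\ref{carrier}) gives
\[
g(X,y)\le C\int_0^\infty v^{-7/2}(1+X^2/v^2)^{-2}\,dv\le C|X|^{-5/2}.
\]
Therefore, for $A<\infty$ and $t_0<1$, the variables $|X|\ind(|y-tX|\le A)$ with $|t|\le t_0$ are uniformly integrable under $P^\flat$.

Let $u$ be $C^1$ with compact support. The function $t\mapsto E\{Xu'(y-tX)\}$ is then continuous on $(-1,1)$. By Fubini's theorem it is minus the derivative of $Eu(y-tX)$. That expectation is constant, so the function vanishes.

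It follows that the locally finite signed measure $\mu_t(D)=E\{X\ind(y-tX\in D)\}$ is a multiple of Lebesgue measure. The symmetry $(X,y)\mapsto(-X,-y)$ gives $\mu_t(-D)=-\mu_t(D)$. Hence $\mu_t=0$, which is the equation for $x_1$. The other equations follow from independence and $E\psi(R)=0$. \pend
\vs
\noin\tb{Proof of Theorem 4.1}
\vs
Write $B=B_{\rm mon}(\ep)$. By (\ref{rho}), $(1-\ep)\max\{\phi_1,\phi_\rho\}$ is a probability density; call its law $F^*$. We first record two facts about laws $F_j$ and tolerances $\delta_j\to0$.
\vs
(a) If $s_j,s_j'\in S(F_j)$, then $s_j'/s_j\le\rho+o(1)$. To see this, cut the line at the two crossing points of $\phi_{s_j}$ and $\phi_{s_j'}$. Apply the definition of $S$ to closed subintervals of the three pieces. This gives
\[
1\ge(1-\ep)\int\max\{\phi_{s_j},\phi_{s_j'}\}-3\delta_j .
\]
The integral is strictly increasing in the ratio of the larger scale to the smaller, and (a) follows from (\ref{rho}).
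\vs
(b) If moreover $s_j\to1$ and $s_j'\to\rho$, then $F_j$ converges weakly to $F^*$. Indeed, the same splitting gives $\liminf F_j(I)\ge F^*(I)$ for every closed half-line $I$, and $F^*$ is continuous.
\vs
Suppose the theorem is false. Then there are $\delta_j\to0$ and laws $P_j=(1-\ep)P_j'+\ep G_j$ in $\mc N_{\ep,\delta_j}$, possibly in different dimensions, with bias above $B-1/j$. Abbreviate $S_j(\beta)=S(F_\beta(P_j))$ and $J_j(\beta)=J_{\delta_j}(F_\beta(P_j))$. By (\ref{bias}) there are $\beta_j$ with
\[
\|\beta_j\|>B-1/j,\qquad J_j(\beta_j)\le\inf J_j+1/j .
\]
We always have $s(\beta)\in S_j(\beta)$. So (a) gives
\[
\frac{s(\beta_j)^2}{\rho+o(1)}\le s(\beta_j)\inf S_j(\beta_j)\le J_j(\beta_j)\le J_j(0)+o(1)\le\sup S_j(0)+o(1)\le\rho+o(1).
\]
Since $\liminf s(\beta_j)\ge\rho$, every term tends to $\rho$. Consequently
\[
s(\beta_j)\to\rho,\qquad\inf S_j(\beta_j)\to1,\qquad\sup S_j(0)\to\rho,\qquad\inf J_j\to\rho .
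\]
By (b), both $F_0(P_j)$ and $F_{\beta_j}(P_j)$ converge to $F^*$.

Subtract the parts due to $P_j'$. Along a subsequence, the law of $(r(0),r(\beta_j))$ under $G_j$ converges to that of a pair $(U,W)$. Its marginal densities are
\[
\frac{1-\ep}\ep(\phi_\rho-\phi_1)_+\qquad\text{and}\qquad\frac{1-\ep}\ep(\phi_1-\phi_\rho)_+ .
\]
In particular $|W|\le q$, where $q$ is the positive crossing point of $\phi_1$ and $\phi_\rho$.

For $0<\theta<1$ put $\sigma=(1+\theta^2B^2)^{1/2}=1+O(\theta^2)$. Fix $\theta$ so small that
\begin{equation}
\rho/\sigma>\max\{\sigma,(1-\theta)\rho\}. \label{theta}
\end{equation}
Residuals are affine in $\beta$. So $F_{\theta\beta_j}(P_j)$ converges to
\[
F^\theta=(1-\ep)\Phi_\sigma+\ep\,\mc L((1-\theta)U+\theta W).
\]
With $\bar\Phi=1-\Phi$, for $u>q$ we have
\[
F^\theta([u,\infty))\le(1-\ep)\left\{\bar\Phi\Big(\frac u\sigma\Big)+\bar\Phi\Big(\frac{u-q}{(1-\theta)\rho}\Big)\right\}.
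\]
On the other hand, $J_j(\theta\beta_j)\ge\rho-o(1)$ and $\inf S_j(\theta\beta_j)\le\sigma+o(1)$. Hence $\sup S_j(\theta\beta_j)\ge\rho/\sigma-o(1)$. The definition of $S$ and the portmanteau theorem yield
\[
F^\theta([u,\infty))\ge(1-\ep)\bar\Phi(u\sigma/\rho),\qquad u>0 .
\]
By (\ref{theta}), the last two bounds are incompatible for large $u$. \pend
\vs
\noin\tb{Proof of Theorem 5.1}
\vs
\emph{Upper bound.} The least quantile criterion has bias at most $B_{\rm mon}(\ep)\le C\sqrt\ep$. The event $\{|x_1|\ge1,\ \|x\|\le3\sqrt k\}$ has probability at least $1/5$. So $\kappa(b)\ge c_2\min\{b,1\}/\sqrt k$ for an absolute $c_2>0$. By Theorem 5.2, $B_{J_1}(\ep)\le C\sqrt k\,\ep$ when $\sqrt k\,\ep\le c_2/2$. In the other case $\sqrt\ep\le C\sqrt k\,\ep$, and the first bound suffices.
\vs
\emph{Lower bound.} Let $\theta=1/100$ and $b=c_1\min\{\sqrt\ep,\sqrt k\,\ep\}$, where $c_1\le1$ is a small absolute constant. The constants $C$ below are absolute and do not depend on $c_1$. As before, $u_1$ is the first coordinate vector. We construct a nonempty weakly compact set $\mc S$ of laws of $(r,\ell)$ with this property:
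\vs
\noin$(*)$ For each $M\in\mc S$ there is $P\in\mc N_\ep\cap\mc P$ such that $M_{bu_1}(P)=M$, and $M_\beta(P)\in\mc S$ whenever $\|\beta\|\le\theta b$.
\vs
This suffices. By lower semicontinuity, $J$ attains its minimum over $\mc S$ at some $M$. For the corresponding $P$, the fit $bu_1$ is at least as good as every fit with $\|\beta\|\le\theta b$. Hence $b_J(P)\ge\theta b$.
\vs
\emph{Step 1: a weighted norm.} For each $\ell>0$ put
\[
L=1+\ell/\sqrt k,\qquad a=\min\{b\ell,\theta L\},\qquad\Lambda(r)=(1+e^{-r/L})^{-1},\qquad\lambda=\Lambda'.
\]
Then
\[
\lambda(r)\ge\frac{e^{-|r|/L}}{4L},\qquad|\lambda'|\le\frac\lambda L,\qquad e^{-|t|/L}\le\frac{\lambda(r+t)}{\lambda(r)}\le e^{|t|/L}.
\]
Write $\|u\|_*=\sup_r|u(r)|/\lambda(r)$. For a symmetric random variable $\zeta$, write $(u*\zeta)(r)=Eu(r-\zeta)$. The last inequality above and Taylor's formula give
\begin{equation}
\|u*\zeta\|_*\le\|u\|_*\,Ee^{|\zeta|/L},\qquad\|u*\zeta-u\|_*\le\tfrac12\|u''\|_*\,E\big(\zeta^2e^{|\zeta|/L}\big), \label{conv}
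\end{equation}
the second for $u\in C^2$.

Suppose $\zeta=\gamma'v$, where $\|\gamma\|\le b$ and $v$ is uniform on a centred sphere of radius at most $\ell$ in dimension $k$ or $k-2$. Since $k-2\ge k/3$, the even moments of $\zeta$ are at most those of $N(0,3b^2\ell^2/k)$. As $\ell/\sqrt k\le L$, it follows that
\begin{equation}
Ee^{|\zeta|/L}\le1+Cb,\qquad E\big(\zeta^2e^{|\zeta|/L}\big)\le Cb^2\ell^2/k. \label{sphere}
\end{equation}

\emph{Step 2: the model part.} Let $N_\beta$ be the conditional distribution function of $r(\beta)$ given $\ell$ under $P_0$. For $\|\beta\|\le b$ it equals $\Phi*\zeta$, with $\zeta$ as in (\ref{sphere}). Let $\Pi$ be the law of $\ell$ under $P_0$ tilted by $\varpi(\ell)=L^3/EL^3$. Note that $EL^3\le C$. Put
\[
\Delta_\beta=\frac{1-\ep}{\ep\,\varpi(\ell)}\,(N_\beta-N_{bu_1}).
\]
We have $\|\phi'\|_*+\|\phi''\|_*\le CL$. Apply (\ref{conv}) and (\ref{sphere}) to $u=\Phi$ and $u=\phi$. For $\|\beta\|\le b$ this gives
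\begin{equation}
\|\Delta_\beta\|_*+\|\Delta_\beta'\|_*\le\frac{Cb^2\ell^2}{\ep kL^2}\le Cc_1\min\{1,b\ell\}. \label{delta}
\end{equation}
The last step uses $\ell^2/(kL^2)\le\min\{1,\ell/\sqrt k\}$ and the two terms in the definition of $b$.
\vs
\emph{Step 3: the set $\mc S$.} Let $\mc H$ consist of the laws $\Gamma$ of $(r,\ell)$ with marginal $\ell\sim\Pi$ whose conditional distribution functions $H$ satisfy
\begin{equation}
\|H-\Lambda\|_*\le a/4\qquad\text{for $\Pi$-almost every }\ell. \label{state}
\end{equation}
This set is nonempty (take $H=\Lambda$) and tight. It is also weakly closed. To see this, integrate the bounds $|H(r)-\Lambda(r)|\le a\lambda(r)/4$ against nonnegative continuous functions of $\ell$ with compact support. They pass to a weak limit at every $r$ that is not an atom of its first marginal. A countable dense set of such $r$ and right continuity then give (\ref{state}). Hence
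\[
\mc S=\{(1-\ep)M_{bu_1}(P_0)+\ep\Gamma:\ \Gamma\in\mc H\}
\]
is weakly compact.
\vs
\emph{Step 4: the contamination.} Fix $\Gamma\in\mc H$. Draw $\ell\sim\Pi$ and an independent uniform variable $U$ on $(0,1)$. Put $Z=H^{-1}(U)$ and $Z^*=\Lambda^{-1}(U)$. Condition (\ref{state}) implies $\Lambda(r-a)\le H(r)\le\Lambda(r+a)$, so $|Z^*-Z|\le a$.

Place $(x_1,x_2)$ on the circle of radius $a/b\le\ell$ in one of two ways, according to an independent fair coin.
\vs
\tb{Case I}. Choose it uniformly on the circle, independently of $U$.

\tb{Case II}. Put $x_1=(Z^*-Z)/b$ and take $x_2\ge0$.
\vs
Given $\ell$, draw $(x_3,\dots,x_k)$ independently and uniformly on the sphere of radius $(\ell^2-a^2/b^2)^{1/2}$. Put $y=Z+bx_1$. Let $G$ be the law of $(x,y)$, and let $P=(1-\ep)P_0+\ep G$.

Under $G$ we have $\|x\|=\ell$ and $r(bu_1)=Z$. So $M_{bu_1}(P)$ is the member of $\mc S$ given by $\Gamma$. Also $P\in\mc P$, since $|y|\le|Z^*|+2L$ and $Z^*/L$ is standard logistic and independent of $\ell$.
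\vs
\emph{Step 5: fits near the truth.} Let $\|\beta\|\le\theta b$ and $\zeta=\sum_{j\ge3}\beta_jx_j$. Given $\ell$, this variable satisfies (\ref{sphere}).

In Case I, $r(\beta)=Z+A-\zeta$ with independent terms. Here $A=(b-\beta_1)x_1-\beta_2x_2$ has the arcsine law on $[-a',a']$, for some $a'$ with $|a'-a|\le\theta a$. In Case II, $r(\beta)=Z^*+D-\zeta$, where $D=-\beta_1x_1-\beta_2x_2$ satisfies $|D|\le\theta a$.

Let $\widetilde H$ be the conditional distribution function of $Z^*+D$ in Case II. Under $G$, the conditional distribution function of $r(\beta)$ given $\ell$ is
\[
H_\beta=\tfrac12(H*A+\widetilde H)*\zeta .
\]
By the definition of $\Delta_\beta$,
\[
M_\beta(P)=(1-\ep)M_{bu_1}(P_0)+\ep\Gamma',
\]
where the signed measure $\Gamma'$ has marginal $\Pi$ and conditional distribution functions $H_\beta+\Delta_\beta$. It remains to show that these functions are nondecreasing and satisfy (\ref{state}).

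The arcsine density is at least $1/(\pi a')$ on its support. By (\ref{state}), the density of $H*A$ is at almost every $r$ at least
\[
\frac{H(r+a')-H(r-a')}{\pi a'}\ge\frac{2a'e^{-2\theta}-\tfrac12ae^{2\theta}}{\pi a'}\,\lambda(r)\ge0.4\,\lambda(r).
\]
By (\ref{sphere}) and Jensen's inequality, $\lambda*\zeta\ge\lambda/(1+Cb)\ge\lambda/2$ for small $c_1$. So the measure $dH_\beta$ dominates $0.1\,\lambda(r)\,dr$. By (\ref{delta}), $|\Delta_\beta'|\le0.1\,\lambda$ for small $c_1$. Hence $H_\beta+\Delta_\beta$ is a distribution function.

Next, (\ref{conv}), (\ref{state}) and $a\le\theta L$ give
\[
\|H*A-\Lambda\|_*\le e^{2\theta}\big(\tfrac14+2\theta\big)a,\qquad\|\widetilde H-\Lambda\|_*\le e^\theta\theta a .
\]
The average of these two bounds is less than $0.15a$. By (\ref{conv}) and (\ref{sphere}),
\[
\|\Lambda*\zeta-\Lambda\|_*\le\frac{Cb^2\ell^2}{kL}\le Cb\min\{b\ell,L\}\le Cba .
\]
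Finally, $\|\Delta_\beta\|_*\le Cc_1a$ by (\ref{delta}). Since $b\le c_1$, for small $c_1$ we obtain
\[
\|H_\beta+\Delta_\beta-\Lambda\|_*\le0.15(1+Cc_1)a+Cc_1a\le a/4 .
\]
Thus $\Gamma'\in\mc H$ and $M_\beta(P)\in\mc S$. This proves $(*)$. \pend

\section*{References}
\begingroup\small
\begin{list}{}{\leftmargin 1.5em \itemindent -1.5em \itemsep 0pt}
\item Adrover, J. G. and Ruiz, M. (2025). Bias robustness of depth estimators in multivariate settings. arXiv:2505.07383.
\item B\'elisle, C., Mass\'e, J.-C. and Ransford, T. (1997). When is a probability measure determined by infinitely many projections? \emph{Ann. Probab.} 25, 767--786.
\item Davies, P. L. (1993). Aspects of robust linear regression. \emph{Ann. Statist.} 21, 1843--1899.
\item Donoho, D. L. and Liu, R. C. (1988). The ``automatic'' robustness of minimum distance functionals. \emph{Ann. Statist.} 16, 552--586.
\item Eaton, M. L. (1981). On the projections of isotropic distributions. \emph{Ann. Statist.} 9, 391--400.
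\item Ellis, S. P. (1998). Instability of least squares, least absolute deviation and least median of squares linear regression. \emph{Statist. Sci.} 13, 337--350.
\item Fasano, M. V., Maronna, R. A., Sued, M. and Yohai, V. J. (2012). Continuity and differentiability of regression M functionals. \emph{Bernoulli} 18, 1284--1309.
\item Gao, C. (2020). Robust regression via multivariate regression depth. \emph{Bernoulli} 26, 1139--1170.
\item Gilbert, W. M. (1955). Projections of probability distributions. \emph{Acta Math. Acad. Sci. Hungar.} 6, 195--198.
\item He, X. and Simpson, D. G. (1993). Lower bounds for contamination bias: globally minimax versus locally linear estimation. \emph{Ann. Statist.} 21, 314--337.
\item Hettmansperger, T. P. and Sheather, S. J. (1992). A cautionary note on the method of least median squares. \emph{Amer. Statist.} 46, 79--83.
\item Klooster, J. and Nielsen, B. (2025). On (in)consistency of M-estimators under contamination. arXiv:2502.09145.
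\item Maronna, R. A., Bustos, O. H. and Yohai, V. J. (1979). Bias- and efficiency-robustness of general M-estimators for regression with random carriers. In \emph{Smoothing Techniques for Curve Estimation}, 91--116. Springer.
\item Maronna, R. A. and Yohai, V. J. (1993). Bias-robust estimates of regression based on projections. \emph{Ann. Statist.} 21, 965--990.
\item Martin, R. D., Yohai, V. J. and Zamar, R. H. (1989). Min-max bias robust regression. \emph{Ann. Statist.} 17, 1608--1630.
\item Rousseeuw, P. J. (1984). Least median of squares regression. \emph{J. Amer. Statist. Assoc.} 79, 871--880.
\item Rousseeuw, P. J. and Yohai, V. J. (1984). Robust regression by means of S-estimators. In \emph{Robust and Nonlinear Time Series Analysis}, 256--272. Springer.
\item Yohai, V. J. (1987). High breakdown-point and high efficiency robust estimates for regression. \emph{Ann. Statist.} 15, 642--656.
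\item Yohai, V. J. and Zamar, R. H. (1988). High breakdown-point estimates of regression by means of the minimization of an efficient scale. \emph{J. Amer. Statist. Assoc.} 83, 406--413.
\item Yohai, V. J. and Zamar, R. H. (1993). A minimax-bias property of the least $\alpha$-quantile estimates. \emph{Ann. Statist.} 21, 1824--1842.
\item Zuo, Y. and Zuo, H. (2023). Least sum of squares of trimmed residuals regression. \emph{Electron. J. Statist.} 17. arXiv:2202.10329.
\item Zuo, Y. and Zuo, H. (2025). On the super-efficiency and robustness of the least squares of depth-trimmed regression estimator. arXiv:2501.14791.
\end{list}
\endgroup

\end{document}
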